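# Step sizes alone accelerate the block coordinate descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function whose gradient is Lipschitz continuous in each of $p$ blocks of variables. Without momentum, the known worst-case bounds for block coordinate descent (BCD) are of order $1/N$ after $N$ epochs. We prove that step sizes fixed in advance give randomized BCD the rate $O(N^{-1-c/\sqrt p})$ on the whole class, with absolute constants. We also prove that no such step sizes give an exponent above $1+\frac2\pi\arcsin(1/\sqrt p)$. The optimal exponent is therefore $1+\Theta(1/\sqrt p)$. The upper bound extends to the stochastic gradient method under strong growth. For cyclic BCD on least squares we give deterministic step sizes with rate $O(p^2N^{-1-c/p})$. The main tool is a relaxation of the Performance Estimation Problem (PEP) to a scalar linear recursion for the expected squared gradient norms.

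## 1 Introduction and problem statement

We are concerned with the problem
$$\min_{x\in\mathbb R^D} f(x), \tag{1.1}$$
where $f$ is convex and differentiable. Two assumptions are in force.

- The identity matrix is split into column blocks $[\mathbf U_1,\dots,\mathbf U_p]$, and the partial gradients $\nabla_if=\mathbf U_i^\top\nabla f$ satisfy $\|\nabla_if(x+\mathbf U_iw)-\nabla_if(x)\|\le L_i\|w\|$. This class of functions is written $\mathcal F_{\mathbf L,\mathbf U}$.
- The function has a minimizer $x_*$, with value $f_*$.

Put $\|x\|_{\mathbf L}^2=\sum_iL_i\|\mathbf U_i^\top x\|^2$ and
$$\Delta=\|x_0-x_*\|_{\mathbf L}^2+f(x_0)-f_* .$$
The method below changes one block at a time and stores only the current point. An epoch consists of $p$ steps.

> **Algorithm 1** (BCD with prescribed step sizes)
>
> **Input:** $x_0$ and step sizes $\eta_0,\dots,\eta_{pN-1}$.
>
> For $t=0,\dots,pN-1$:
> 1. Draw $i_t$ uniformly and independently from $\{1,\dots,p\}$ (*randomized* BCD), or take $i_t=1+(t\bmod p)$ (*cyclic* BCD).
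> 2. Set $x_{t+1}=x_t-\dfrac{\eta_t}{L_{i_t}}\mathbf U_{i_t}\nabla_{i_t}f(x_t)$.
>
> **Output:** $x_{pN}$.

With $\eta_t=1$, the randomized method satisfies [12, 13]
$$\mathbb Ef(x_{pN})-f_*\le \Delta/N. \tag{1.2}$$
The cyclic method has bounds of order $1/N$ in terms of the radius of a level set, with constants that grow with $p$ [4, 17]. Momentum gives the order $1/N^2$ [13], at the price of a second sequence of iterates.

Shi and Liu [16] brought the PEP of Drori and Teboulle [6] to this class. They announced that cyclic BCD obeys essentially the sharp bound of gradient descent, and they proposed randomized BCD and the stochastic gradient method as the next targets. Their bound is incorrect, as Kamri, Glineur, Hendrickx and Necoara showed [10]. The underlying question remains: how much of the worst-case theory of gradient descent survives when only one block moves at a time?

For gradient descent, the PEP has since shown that $1/N$ is not a barrier. Acceleration by step sizes on quadratics goes back to Young [19]; see [1] for its stability under perturbations. For general smooth convex functions, occasional long steps improve the constant [7] and the exponent [2, 8]. The silver schedule of Altschuler and Parrilo [2] has exponent $\log_2(1+\sqrt2)$.

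These proofs rest on exact identities among full gradient steps, whereas a block step differs from its mean by at least the size of the mean when $p\ge2$. For BCD, step sizes have been optimized numerically over finite horizons [11]. For stochastic gradients, a two-step schedule is analyzed in [3]. To our knowledge, no improvement of the exponent has been proved in either setting.

We consider the PEP of randomized BCD with the step sizes as decision variables:
$$\mathcal E_p(N)=\inf_{\eta_0,\dots,\eta_{pN-1}}\ \sup_{f\in\mathcal F_{\mathbf L,\mathbf U},\;x_0,\;x_*}\ \frac{\mathbb Ef(x_{pN})-f_*}{\Delta}. \tag{P}$$
The supremum includes all block dimensions. Our main result is that, for all $p\ge2$ and $N\ge1$,
$$\boxed{\ \frac1{600}\,N^{-1-\frac2\pi\arcsin\frac1{\sqrt p}}\ \le\ \mathcal E_p(N)\ \le\ 2\cdot10^4\,N^{-1-\frac1{3300\sqrt p}}.\ } \tag{1.3}$$
Thus acceleration survives for every number of blocks, and the gain in the exponent has exact order $1/\sqrt p$. The constants have not been optimized.

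Section 2 relaxes (P), and Section 3 proves (1.3). Section 4 treats the cyclic method on least squares, the test problem of [16].

### 1.1 Lemmas

After rescaling the blocks we may assume $L_1=\dots=L_p=1$, so that $\|\cdot\|_{\mathbf L}$ is the Euclidean norm. For the randomized method, put
$$g_t=\nabla f(x_t),\qquad G_t=p\,\mathbf U_{i_t}\nabla_{i_t}f(x_t),\qquad h_t=\eta_t/p.$$
Then $x_{t+1}=x_t-h_tG_t$. With $\mathbb E_t$ denoting expectation given the past,
$$\mathbb E_tG_t=g_t,\qquad \mathbb E_t\|G_t\|^2\le p\|g_t\|^2,\qquad f(x_t-hG_t)\le f(x_t)-h\langle g_t,G_t\rangle+\tfrac{h^2}2\|G_t\|^2\quad(h\ge0). \tag{1.4}$$

The upper bound in (1.3) uses only (1.4) and convexity. For $h_t\ge0$ and any point $v$ determined by the past, they give
$$\mathbb E_tf(x_{t+1})\le f(x_t)-h_t\big(1-\tfrac12ph_t\big)\|g_t\|^2, \tag{1.5}$$
$$\mathbb E_t\|x_{t+1}-v\|^2\le\|x_t-v\|^2-2h_t\big(f(x_t)-f(v)\big)+ph_t^2\|g_t\|^2. \tag{1.6}$$

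We call $h_t$ the *length* of step $t$ and $n_t=ph_t^2\,\mathbb E\|g_t\|^2$ its *noise*. Let $\tau_t=\sum_{u<t}h_u$. By (1.6),
$$\mathbb E\|x_t-x_*\|^2\le\|x_0-x_*\|^2+\sum_{u<t}n_u. \tag{1.7}$$

For $a>0$, the quantity
$$K_a(x)=\inf_v\Big\{\|\nabla f(v)\|^2+\frac{\|x-v\|^2}{a^2}\Big\}$$
measures the gradient near $x$ at resolution $a$. It is nonincreasing in $a$. The first lemma bounds it with no upper restriction on the steps.

**Lemma 1.1.** *For all deterministic lengths $h_u\ge0$, all $t\ge0$ and all $a>0$,*
$$\mathbb EK_a(x_t)\le16\left[\frac{\|x_0-x_*\|^2}{(a+\tau_t)^2}+\sum_{u<t}\frac{n_u}{(a+\tau_t-\tau_{u+1})^2}\right].$$

To pass from $K_a$ to the gradient itself, we use a fixed pattern of decreasing steps. Set
$$m=4\cdot10^5p,\qquad b_k=\frac{k+1}{2p(m+1)},\qquad \sigma=\sum_{k=1}^mb_k=\frac{m(m+3)}{4p(m+1)}\ge10^5.$$
A *short run* consists of $m$ consecutive steps of lengths $b_m,b_{m-1},\dots,b_1$. If it ends at $z'$, we define its noise $\omega$ as the sum of the noises of its steps plus $pb_0^2\,\mathbb E\|\nabla f(z')\|^2$.

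**Lemma 1.2.** *A short run from $z$ to $z'$ has the following properties.*

*(a)* $\mathbb E\|\nabla f(z')\|^2\le10\big(\mathbb EK_\sigma(z)+\omega/\sigma^2\big)$.

*(b)* $\omega\le\mathbb Ef(z)-f_*$.

*(c) If $z$ is obtained from $x$ by one step of length $H\ge0$, then* $\omega\le(pH^2+2\sigma)\,\mathbb E\|\nabla f(x)\|^2$.

The last lemma serves the cyclic method. Its matrices need not commute.

**Lemma 1.3.** *Let $M,B,Q$ be symmetric matrices with $0\preceq M\preceq B$ and $0\preceq Q\preceq(I+B)^{-1}$. Then*
$$0\preceq Q\big(I-\tfrac14M\big)Q\big(I-\tfrac14M\big)Q\preceq\big(I+3B+\tfrac1{10}M\big)^{-1}.$$

The three proofs are in the appendices.

## 2 Relaxations of the PEP

Consider schedules of the form
$$\text{short run},\ H_1,\ \text{short run},\ H_2,\ \dots,\ H_{n-1},\ \text{short run},$$
where $H_k\ge0$ is the length of a single step. Steps with $H_k=0$ are skipped.

Let $X_0=x_0$, and let $X_k$ be the iterate at the end of the $k$th short run. We call $0,\dots,n$ the *checkpoints*. For $j<k$, define
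$$\Gamma_k=\mathbb E\|\nabla f(X_k)\|^2,\qquad d(j,k)=(k-j)\sigma+\sum_{j<u<k}H_u .$$

*Stage* $j\ge1$ consists of the step $H_j$ and the short run after it. Stage $0$ is the first short run. Put
$$\nu_0=\Delta,\qquad \nu_j=(2pH_j^2+2\sigma)\Gamma_j\quad(1\le j<n). \tag{2.1}$$
By Lemma 1.2(c), the total noise of stage $j\ge1$ is at most $\nu_j$. By Lemma 1.2(b), the noise of stage $0$ plus $\|x_0-x_*\|^2$ is at most $\nu_0$.

Apply Lemma 1.2(a) to the $k$th short run. Then apply Lemma 1.1 with $a=\sigma$ at the time $t$ when this run starts. We have $\sigma+\tau_t=d(0,k)$. A step $u<t$ in stage $j$ satisfies
$$\sigma+\tau_t-\tau_{u+1}\ge\max\{\sigma,\ d(j,k)-\sigma\}\ge\tfrac12d(j,k).$$
The noise of the $k$th run itself enters with coefficient $10/\sigma^2=10/d(k-1,k)^2$. Hence
$$\Gamma_k\le640\sum_{j<k}\frac{\nu_j}{d(j,k)^2},\qquad k=1,\dots,n. \tag{P1}$$
The function and the iterates have disappeared from the constraints.

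We next eliminate the checkpoints with $H_u=0$. Let $\mathcal L=\{0\}\cup\{j:H_j>0\}$. We claim that
$$\Gamma_k\le1280\sum_{j\in\mathcal L,\ j<k}\frac{\nu_j}{d(j,k)^2},\qquad k=1,\dots,n. \tag{P2}$$
If $j<u<k$ and $u\notin\mathcal L$, then $d(j,k)=d(j,u)+d(u,k)$. Therefore
$$\sum_{j<u<k,\ u\notin\mathcal L}\frac{d(j,k)^2}{d(j,u)^2d(u,k)^2}\le\sum_{j<u<k}\Big(\frac2{d(j,u)^2}+\frac2{d(u,k)^2}\Big)\le\frac4{\sigma^2}\cdot\frac{\pi^2}6\le\frac7{\sigma^2}.$$
Assume (P2) for the indices below $k$, and substitute it into the terms $\nu_u=2\sigma\Gamma_u$, $u\notin\mathcal L$, of (P1). The resulting coefficient of $\nu_j/d(j,k)^2$ is at most
$$640\,\big(1+14\cdot1280/\sigma\big)\le1280 .$$
This proves (P2) by induction.

It remains to bound the objective of (P). From (P2) and $\sum_{u>j}d(j,u)^{-2}\le2/\sigma^2$ we get
$$\sum_{u\notin\mathcal L}\nu_u\le\frac{5120}\sigma\sum_{j\in\mathcal L}\nu_j .$$
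Thus (1.7) gives $\mathbb E\|X_n-x_*\|^2\le1.1\sum_{j\in\mathcal L}\nu_j$. By convexity and the Cauchy–Schwarz inequality,
$$\mathbb Ef(X_n)-f_*\le\Big(1.1\,\Gamma_n\sum_{j\in\mathcal L}\nu_j\Big)^{1/2}. \tag{2.2}$$

## 3 New bounds of randomized BCD

### 3.1 The upper bound

Suppose a step of length $\delta\ell$ is placed between two stretches of length $\ell$. It increases the total length by a fraction of order $\delta$, and its effect in (P2) is of order $p\delta^2$. This suggests taking $\delta$ of order $1/\sqrt p$ and repeating the insertion at every scale.

Recursive insertion of long steps comes from [2, 8]. Here we must also keep the steps of different scales apart, so that their noises are summable.

Set
$$\delta=\frac1{300\sqrt p},\qquad\rho=6+\delta.$$
We write schedules as words in the letters $\mathsf S,\mathsf H_1,\mathsf H_2,\dots$ The letter $\mathsf S$ is a short run. Powers denote repetition. The word $\overleftarrow V$ has the letters of $V$ in reverse order, with the steps inside each short run unchanged. Define $P_0=\mathsf S$ and, for $j\ge1$,
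$$V_j=P_0^{\,4^{j-1}}P_1^{\,4^{j-2}}\cdots P_{j-2}^{\,4}P_{j-1},\qquad P_j=\overleftarrow{V_j}\ \mathsf H_j\ V_j. \tag{3.1}$$
The letter $\mathsf H_j$ is one step of length $\delta\ell_j$, where $\ell_j$ is the sum of all step lengths in $V_j$. For example, $V_1=\mathsf S$, $P_1=\mathsf S\mathsf H_1\mathsf S$ and $V_2=\mathsf S^4P_1$.

The word $V_{j+1}$ consists of four copies of each factor of $V_j$, followed by $P_j$. Thus $V_j$ contains $6^{j-1}$ short runs, while
$$\ell_{j+1}=4\ell_j+(2+\delta)\ell_j,\qquad\text{so}\qquad\ell_j=\sigma\rho^{\,j-1}.$$

We run the schedule $V_J\overleftarrow{V_J}$, which has the form considered in Section 2. A checkpoint followed by $\mathsf H_j$ has *level* $j$. All these levels are below $J$. The checkpoints $0$ and $n$ are given level $J$.

**Separation.** Two distinct checkpoints of levels $i\le j$ are at distance
$$d\ge4^{j-i}\ell_i. \tag{3.2}$$
To see this, read the schedule from the checkpoint of level $j$ toward the other one. It begins with $V_j$. The prefix $P_0^{4^{j-1}}\cdots P_{i-1}^{4^{j-i}}$ of $V_j$ has total length $4^{j-i}\ell_i$, and it has no checkpoint of level $i$ in its interior.

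**Solving (P2).** We show by induction on $k\in\mathcal L$ that
$$\nu_k\le12^{\,j-J}\Delta\qquad\text{if }k\text{ has level }j. \tag{3.3}$$
This holds for $k=0$. Let $k>0$ have level $j$, allowing also $k=n$.

By (3.2), the earlier checkpoints of level $i$ lie at distances at least $r,\ r+\ell_i,\ r+2\ell_i,\dots$ from $k$, where $r=4^{|i-j|}\ell_{\min(i,j)}$. The sum of their inverse squared distances is at most
$$\frac1{r^2}+\frac1{r\ell_i}\le\frac2{\ell_j^2}\times\begin{cases}(\rho^2/4)^{j-i},&i\le j,\\[2pt] 16^{-(i-j)},&i>j.\end{cases}$$
Here we used $r\ge\ell_i$ in the first case and $r\le\ell_i$ in the second. Since $\rho^2/48\le4/5$, the induction hypothesis and (P2) give
$$\Gamma_k\le1280\cdot\frac{2\cdot12^{\,j-J}\Delta}{\ell_j^2}\left[\sum_{s\ge0}\Big(\frac{\rho^2}{48}\Big)^s+\sum_{s\ge1}\Big(\frac{12}{16}\Big)^s\right]\le\frac{20480\cdot12^{\,j-J}\Delta}{\ell_j^2}. \tag{3.4}$$
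If $k<n$, then $pH_k^2=\ell_j^2/90000\ge\sigma$. So (2.1) gives
$$\nu_k\le\frac{4\ell_j^2}{90000}\,\Gamma_k\le\frac{81920}{90000}\,12^{\,j-J}\Delta,$$
which proves (3.3).

**The final error.** Each letter $\mathsf H_i$ is followed by a copy of $V_i$, and these copies are disjoint. Hence there are at most $2\ell_J/\ell_i=2\rho^{J-i}$ such letters, and
$$\sum_{k\in\mathcal L}\nu_k\le\Delta+2\Delta\sum_{s\ge1}(\rho/12)^s\le3.1\,\Delta .$$
Inequality (3.4) for $k=n$, together with (2.2), now yields
$$\mathbb E\|\nabla f(X_n)\|^2\le\frac{20480\,\Delta}{\ell_J^2},\qquad\mathbb Ef(X_n)-f_*\le\frac{300\,\Delta}{\ell_J}. \tag{3.5}$$

**Counting steps.** Put $\alpha=1+\delta/11$. Then $\rho\ge6^\alpha$. The schedule has at most
$$2\cdot6^{J-1}(m+1)\le10^6\,6^{J-1}p$$
steps. For $N\ge10^6$, take the largest $J$ with $10^6\,6^{J-1}\le N$, and fill the remaining budget with zero steps. Since $(6\cdot10^6)^{\alpha-1}<1.01$,
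$$\ell_J\ge10^5\Big(\frac N{6\cdot10^6}\Big)^\alpha\ge\frac{N^\alpha}{61}.$$
For $N<10^6$, take $\eta_t=1$ and use (1.2), noting that $N^{\alpha-1}<1.01$. We have proved the following theorem.

**Theorem 3.1.** *For all $p,N\ge1$ there are step sizes $\eta_t\ge0$, depending only on $p$ and $N$, such that randomized BCD satisfies*
$$\mathbb Ef(x_{pN})-f_*\le\frac{2\cdot10^4\,\Delta}{N^\alpha},\qquad\alpha=1+\frac1{3300\sqrt p},$$
*for every $f\in\mathcal F_{\mathbf L,\mathbf U}$, every minimizer $x_*$ and every $x_0$.*

*Remark 1 (strong convexity).* Suppose $f$ is $\mu$-strongly convex in $\|\cdot\|_{\mathbf L}$. Then $\Delta\le3(f(x_0)-f_*)/\mu$ for every starting point. Each repetition of the schedule with $N=\lceil(1.2\cdot10^5/\mu)^{1/\alpha}\rceil$ therefore halves the expected value of $\Delta$. Reducing it by a factor $\varepsilon$ takes $O(\mu^{-1/\alpha}\log(1/\varepsilon))$ epochs, in place of the usual $O(\mu^{-1}\log(1/\varepsilon))$.

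*Remark 2 (stochastic gradients).* Let $f$ be convex with a $1$-Lipschitz gradient. Let $G_t$ be any unbiased gradient estimator with $\mathbb E_t\|G_t\|^2\le p\|g_t\|^2$, which is the strong growth condition [18]. Then (1.4) holds. So does (1.2), by summing (1.5) and (1.6) with $h_t=1/p$. Theorem 3.1 therefore applies to $pN$ steps of the stochastic gradient method, however large the relative noise is.

### 3.2 The lower bound

Let $p\ge2$, and fix any real step sizes. Take $f(x)=\frac\lambda2\|x\|^2$ with $0<\lambda\le1$, and let $x_0$ be a unit vector in the first block. Step $t$ multiplies the iterate by $1-\eta_t\lambda$ with probability $1/p$, and otherwise leaves it unchanged. By independence,
$$\mathbb Ef(x_{pN})=\frac\lambda2e^{\Psi(\lambda)},\qquad\Psi(\lambda)=\sum_t\psi(\eta_t\lambda),\qquad\psi(u)=\log\frac{p-1+(1-u)^2}p. \tag{3.6}$$
The function $\psi$ vanishes at $0$ and $2$, is convex on $[0,2]$, and is positive outside this interval. For $u\ge0$ it satisfies
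$$\psi(u)\ge-2/p\qquad\text{and}\qquad\psi(u)\ge-2u/p .$$

We look for a weight under which the gains and losses of a step cancel. Put
$$\varphi=\frac\pi2+\arcsin\frac1{\sqrt p},\qquad\beta=\frac\pi{2\varphi}\in\Big[\frac23,1\Big),\qquad w=\frac\beta{1-\beta}\ge2.$$
Then $\psi(s)=2\operatorname{Re}\log(1+\zeta s)$ with $\zeta=e^{i\varphi}/\sqrt p$. The classical formula
$$\int_0^\infty\log(1+\zeta s)\,s^{-1-\beta}\,ds=\frac{\pi\zeta^\beta}{\beta\sin\pi\beta}\qquad(|\arg\zeta|<\pi,\ 0<\beta<1)$$
shows that $\int_0^\infty\psi(s)s^{-1-\beta}ds=0$, because $\zeta^\beta$ is purely imaginary. For $u>0$ we may thus define
$$\bar\psi(u)=\beta u^\beta\int_u^\infty\psi(s)s^{-1-\beta}ds=-\beta u^\beta\int_0^u\psi(s)s^{-1-\beta}ds. \tag{3.7}$$

We claim that
$$-w\,\psi(u)\le\bar\psi(u)\le4w\,\psi(u)+\frac{16w}p. \tag{3.8}$$
For the left inequality with $u\le2$, insert $\psi(s)\le s\psi(u)/u$ into the second integral in (3.7). For $u\ge2$, the first integral gives $\bar\psi(u)\ge0\ge-w\psi(u)$.

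For the right inequality, the second integral gives $\bar\psi(u)\le2wu/p$. There are three cases.

- If $u\le4$, then $\bar\psi(u)\le8w/p\le4w\psi(u)+16w/p$.
- If $4\le u\le4\sqrt p$, then $\psi(u)\ge\log(1+2u/p)\ge u/(2p)$, since $\log(1+z)\ge z/4$ on $[0,8]$. Hence $\bar\psi(u)\le4w\psi(u)$.
- If $u\ge4\sqrt p$, then $\psi(u)\ge\log9>2$. Also $\psi(us)\le\psi(u)+2\log(2s)$ for $s\ge1$. The first integral gives $\bar\psi(u)\le\psi(u)+2\log2+2/\beta\le4\psi(u)$.

This proves (3.8).

Now suppose that $\Psi\le-\theta$ on $[\mu,1]$, where $\theta>0$ and $0<\mu\le1$. Deleting the nonpositive steps can only decrease $\Psi$, so assume all steps are positive. Let $\bar\Psi(\lambda)=\sum_t\bar\psi(\eta_t\lambda)$. By (3.7),
$$\mu^{-\beta}\bar\Psi(\mu)-\bar\Psi(1)=\beta\int_\mu^1\Psi(\lambda)\lambda^{-1-\beta}d\lambda\le0.$$
By (3.8), $\bar\Psi(\mu)\ge w\theta$ and $\bar\Psi(1)\le16wN$. Consequently
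$$\theta\mu^{-\beta}\le16N. \tag{3.9}$$

Take $\theta=1$ and $\mu<(16N)^{-1/\beta}$. Then (3.9) fails, so $\Psi(\lambda)>-1$ for some $\lambda\in[\mu,1]$. For this $\lambda$ we have $\Delta\le3/2$, and (3.6) gives $\mathbb Ef(x_{pN})/\Delta\ge\mu/(3e)$. Since $3e\cdot16^{3/2}<600$, letting $\mu$ approach $(16N)^{-1/\beta}$ proves the following theorem.

**Theorem 3.2.** *Let $p\ge2$ and $N\ge1$. For any real step sizes fixed in advance, there are a quadratic $f\in\mathcal F_{\mathbf L,\mathbf U}$ and a point $x_0\ne x_*$ for which randomized BCD satisfies*
$$\mathbb Ef(x_{pN})-f_*\ge\frac\Delta{600}\,N^{-1-\frac2\pi\arcsin(1/\sqrt p)}.$$

Theorems 3.1 and 3.2 together give (1.3).

*Remark 3.* The lower bound also holds if $\eta_t$ depends on the block drawn at time $t$, since only the steps on the first block enter (3.6). Moreover, (3.9) shows that reducing the expected error by a factor $\varepsilon$ on all $\mu$-strongly convex functions takes at least $\frac1{16}\mu^{-\beta}\log(1/\varepsilon)$ epochs. With Remark 1, the optimal power of $1/\mu$ is $1-\Theta(1/\sqrt p)$.

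## 4 Cyclic BCD on least squares

Theorem 3.1 already accelerates the cyclic order if the step sizes may be random: in each cycle, give a nonzero step to one random block. On least squares, no randomness is needed.

Let
$$f(x)=\tfrac12\|\mathbf Ax-b\|^2,\qquad\mathbf A=(\mathbf A_1\ \cdots\ \mathbf A_p),$$
where $\mathbf A$ has any shape and rank. Rescale so that $L_i=1$, and put $M_i=\mathbf A_i\mathbf A_i^\top$. Then $0\preceq M_i\preceq I$. For $y=\mathbf A(x-x_*)$ we have $f(x)-f_*=\frac12\|y\|^2$. A step of size $\eta$ on block $i$ multiplies $y$ by $I-\eta M_i$.

**The first schedule.** Let $F=(I-M_p/p)\cdots(I-M_1/p)$. Given $y_0$, put $y_i=(I-M_i/p)y_{i-1}$ and $e_i=\|M_i^{1/2}y_{i-1}\|$. Then
$$\|y_0\|^2-\|Fy_0\|^2\ge\frac1p\sum_ie_i^2,\qquad\|M_i^{1/2}y_0\|\le e_i+\frac1p\sum_je_j.$$
The second inequality implies $\sum_i\|M_i^{1/2}y_0\|^2\le4\sum_ie_i^2$. So a forward sweep followed by a backward sweep has the matrix
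$$Q_0=F^\top F\preceq I-B_0\preceq(I+B_0)^{-1},\qquad B_0=\frac1{4p}\sum_iM_i .$$

**The recursion.** Suppose a sequence of block steps has a symmetric matrix $Q_k$ with
$$0\preceq Q_k\preceq(I+B_k)^{-1},\qquad B_k=\sum_ic_{k,i}M_i.$$
For $i=1+(k\bmod p)$, define the next sequence by
$$Q_{k+1}=Q_k\big(I-\tfrac14c_{k,i}M_i\big)Q_k\big(I-\tfrac14c_{k,i}M_i\big)Q_k .$$
Lemma 1.3, with $M=c_{k,i}M_i$, gives the same property for $Q_{k+1}$. The weight of block $i$ is multiplied by $3.1$, and all other weights by $3$.

Put $\alpha'=1+1/(34p)$. Since $31/30\ge3^{1/34}$,
$$c_k:=\min_ic_{k,i}=\frac{3^k}{4p}\Big(\frac{31}{30}\Big)^{\lfloor k/p\rfloor}\ge\frac{30}{31}\cdot\frac{3^{k\alpha'}}{4p}.$$
We have $Q_k^2\preceq Q_k\preceq(I+c_k\mathbf A\mathbf A^\top)^{-1}$. The error after the sequence is therefore at most
$$\tfrac12(x_0-x_*)^\top\mathbf A^\top(I+c_k\mathbf A\mathbf A^\top)^{-1}\mathbf A(x_0-x_*)\le\frac{\|x_0-x_*\|^2}{2c_k}.$$

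**Counting steps.** The sequence has $3^k(2p+1)-1<3^{k+1}p$ steps. Cyclic BCD can execute at least one of them per epoch, taking zero steps on the blocks it skips.

For $N\ge3p$, choose the largest $k$ with $3^{k+1}p\le N$. Then $3^k>N/(9p)$, and we use $(9p)^{\alpha'-1}<1.07$. For $N<3p$, take zero steps and use $f(x_0)-f_*\le\frac p2\|x_0-x_*\|^2$. In both cases we obtain the following bound.

**Theorem 4.1.** *For all $p,N\ge1$ there are deterministic step sizes $\eta_t\ge0$, depending only on $p$ and $N$, such that cyclic BCD satisfies*
$$f(x_{pN})-f_*\le\frac{20\,p^2\,\|x_0-x_*\|_{\mathbf L}^2}{N^{1+1/(34p)}}$$
*on every least squares problem in $\mathcal F_{\mathbf L,\mathbf U}$. At most $N$ of the steps are nonzero.*

## 5 Conclusion

Step sizes chosen in advance improve the convergence exponent of randomized BCD on all block-smooth convex functions, and the best possible improvement has order $1/\sqrt p$. The same schedule accelerates the stochastic gradient method under strong growth. A deterministic schedule accelerates cyclic BCD on least squares. Our constants are large, so these results describe what the methods can achieve asymptotically and are not tuning rules.

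Two questions are left open. One is the sharp coefficient of $1/\sqrt p$ in (1.3). The other is whether deterministic step sizes accelerate cyclic BCD on the whole class $\mathcal F_{\mathbf L,\mathbf U}$. Lemma 1.1 needs unbiased steps and Lemma 1.3 needs a fixed Hessian, so neither settles that case.

## A Proof of Lemma 1.1

We compare the method with the proximal point method run with the same lengths. Comparisons of this kind are classical for monotone operators; see [14]. Estimate (A.3) below is due to Güler [9], and we include its proof.

By convexity and completion of the square,
$$2A\big(f(y)-f(v)\big)+\|y-v\|^2\ge-A^2\|\nabla f(v)\|^2\qquad(A\ge0). \tag{A.1}$$

Fix $s<t$ with $A=\tau_t-\tau_s>0$. Define
$$y_s=x_s,\qquad y_{u+1}=y_u-h_uq_{u+1},\qquad q_u=\nabla f(y_u).$$
This whole sequence is determined by $x_s$. Monotonicity of $\nabla f$ gives
$$\begin{aligned}\mathbb E_u\|x_{u+1}-y_{u+1}\|^2&\le\|x_u-y_{u+1}\|^2-2h_u\langle g_u,x_u-y_{u+1}\rangle+ph_u^2\|g_u\|^2\\&\le\|x_u-y_{u+1}\|^2-2h_u\langle q_{u+1},x_u-y_{u+1}\rangle+ph_u^2\|g_u\|^2\\&\le\|x_u-y_u\|^2+ph_u^2\|g_u\|^2.\end{aligned}$$
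Hence
$$\mathbb E\|x_t-y_t\|^2\le\sum_{s\le u<t}n_u. \tag{A.2}$$

Along the proximal sequence, monotonicity gives $\|q_{u+1}\|\le\|q_u\|$, and convexity gives $f(y_u)-f(y_{u+1})\ge h_u\|q_{u+1}\|^2$. Thus
$$f(y_{u+1})\ge f(y_t)+(\tau_t-\tau_{u+1})\|q_t\|^2.$$
For every $v$, convexity also gives
$$2h_u\big(f(y_{u+1})-f(v)\big)+h_u^2\|q_{u+1}\|^2\le\|y_u-v\|^2-\|y_{u+1}-v\|^2 .$$
Sum over $s\le u<t$, using $\sum_u\big(2h_u(\tau_t-\tau_{u+1})+h_u^2\big)=A^2$. The result is
$$2A\big(f(y_t)-f(v)\big)+A^2\|q_t\|^2+\|y_t-v\|^2\le\|x_s-v\|^2. \tag{A.3}$$
By (A.1) and (A.3), $\|q_t\|^2\le K_A(x_s)$. Taking $v=y_t$ in the definition of $K_a(x_t)$ and using (A.2), we obtain
$$\mathbb EK_a(x_t)\le\mathbb EK_{\tau_t-\tau_s}(x_s)+\frac1{a^2}\sum_{s\le u<t}n_u. \tag{A.4}$$

We iterate this inequality backward in time. Write $T(s)=a+\tau_t-\tau_s$, and start from $t_0=t$, $a_0=a$. Suppose $t_k$ and $a_k\ge T(t_k)/2$ have been defined.

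If $T(0)\ge2T(t_k)$, let $t_{k+1}$ be the largest $s$ with $T(s)\ge2T(t_k)$. Put
$$a_{k+1}=T(t_{k+1})-T(t_k)\ge T(t_{k+1})/2.$$
For $t_{k+1}\le u<t_k$ we have $T(u+1)<2T(t_k)\le4a_k$. So (A.4) gives
$$\mathbb EK_{a_k}(x_{t_k})\le\mathbb EK_{a_{k+1}}(x_{t_{k+1}})+16\sum_{t_{k+1}\le u<t_k}\frac{n_u}{T(u+1)^2}.$$

Otherwise we stop, and $T(u+1)\le T(0)<4a_k$ for all $u<t_k$. The choice $v=x_*$ and (1.7) give
$$\mathbb EK_{a_k}(x_{t_k})\le16\left[\frac{\|x_0-x_*\|^2}{T(0)^2}+\sum_{u<t_k}\frac{n_u}{T(u+1)^2}\right].$$
The indices $t_k$ strictly decrease, so the process ends. Adding the inequalities proves the lemma. ∎

## B Proof of Lemma 1.2

Suffix averages [15] and linearly decreasing steps [5] are known devices for bounding the last function value. We use them for the last gradient.

Label the points of the run $z_m=z,\ z_{m-1},\dots,\ z_0=z'$, so that the step from $z_k$ has length $b_k$. For the analysis only, take one more step, of length $b_0$, from $z_0$ to a point $z_{-1}$. Put
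$$\phi_k=\mathbb Ef(z_k),\qquad\gamma_k=\mathbb E\|\nabla f(z_k)\|^2,\qquad A_k=\sum_{j=0}^kb_j,\qquad S_k=\sum_{j=0}^kb_j\gamma_j.$$
We have $\sigma\le A_m\le2\sigma$. Since $pb_k\le\frac12$, also $\omega\le S_m/2$.

Summing (1.5) gives
$$\phi_k-\phi_{-1}\ge\big(1-\tfrac12pb_k\big)S_k\ge\tfrac34S_k. \tag{B.1}$$
Part (b) follows by taking $k=m$.

**Part (c).** Write $\gamma=\mathbb E\|\nabla f(x)\|^2$. By (1.5),
$$\phi_m\le\mathbb Ef(x)-H\gamma+\tfrac12pH^2\gamma .$$
By convexity at $x$ and unbiasedness,
$$\phi_{-1}\ge\mathbb Ef(x)-H\gamma-\sum_{k=0}^mb_k\mathbb E\langle\nabla f(x),\nabla f(z_k)\rangle\ge\mathbb Ef(x)-H\gamma-\tfrac12(A_m\gamma+S_m).$$
Combining these with (B.1) gives $S_m/2\le(pH^2+A_m)\gamma$, which proves (c).

**Part (a).** Condition on the past at the start of the run, so that $z$ is fixed. Convexity at $z_k$ and unbiasedness give
$$\phi_k-\phi_{-1}\le\sum_{j=0}^kb_j\mathbb E\langle\nabla f(z_k),\nabla f(z_j)\rangle\le\tfrac12(A_k\gamma_k+S_k).$$
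With (B.1), this yields $\gamma_k\ge(1-pb_k)S_k/A_k$. Since $S_{k-1}=S_k-b_k\gamma_k$ and $b_k/A_{k-1}=2/k$, we get, for $k\ge1$,
$$\frac{S_{k-1}}{A_{k-1}}\le\Big(1+\frac{pb_k^2}{A_{k-1}}\Big)\frac{S_k}{A_k}\le\Big(1+\frac2{m+1}\Big)\frac{S_k}{A_k}.$$
Thus $\gamma_0\le e^2S_k/A_k$ for all $k$. Using (B.1) and $2\sum_kb_kA_k\ge A_m^2$, we find
$$2\sum_{k=0}^mb_k(\phi_k-\phi_{-1})\ge\tfrac34e^{-2}A_m^2\gamma_0\ge\tfrac1{10}A_m^2\gamma_0. \tag{B.2}$$

On the other hand, summing (1.6) gives, for every fixed $v$,
$$2\sum_{k=0}^mb_k\big(\phi_k-f(v)\big)+\mathbb E\|z_{-1}-v\|^2\le\|z-v\|^2+\omega.$$
Apply (B.2), and then (A.1) with $y=z_{-1}$ and $A=A_m$. This gives
$$\tfrac1{10}A_m^2\gamma_0\le A_m^2\|\nabla f(v)\|^2+\|z-v\|^2+\omega .$$
Divide by $A_m^2\ge\sigma^2$, take the infimum over $v$, and remove the conditioning. ∎

## C Proof of Lemma 1.3

Replacing $Q$ by $(1-\varepsilon)Q+\varepsilon(I+B)^{-1}$ and letting $\varepsilon\to0$, we may assume $Q\succ0$. Then
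$$R=Q^{-1}-I\succeq B\succeq M,$$
and it suffices to prove the lemma with $R$ in place of $B$.

The product in the lemma equals $ZZ^\top$ with $Z=Q(I-\frac14M)Q^{1/2}$, so it is positive semidefinite. For $X\succ0$, the conditions $ZZ^\top\preceq X^{-1}$ and $Z^\top XZ\preceq I$ are equivalent. We must therefore show that, for every $y$,
$$z^\top\big(I+3R+\tfrac1{10}M\big)z\le y^\top(I+R)y,\qquad\text{where }z=Q\big(I-\tfrac14M\big)y. \tag{C.1}$$

Put
$$W=Q(I+3R)Q,\qquad a^2=y^\top My,\qquad s^2=y^\top(I+R-W)y,$$
with $a,s\ge0$. The matrices $Q$ and $W$ are functions of $R$. For $r\ge0$,
$$1+r-\frac{1+3r}{(1+r)^2}=\frac{r^2(3+r)}{(1+r)^2}\ \ge\ r\Big(\frac r{1+r}\Big)^2\ \ge\ r\Big(\frac{1+3r}{(1+r)^2}-1\Big)^2 .$$
Since $M\preceq R$, it follows that
$$\|M^{1/2}(I-Q)y\|\le s,\qquad\|M^{1/2}(W-I)y\|\le s .$$
Also,
$$\|M^{1/2}QM^{1/2}\|=\|Q^{1/2}MQ^{1/2}\|\le\|RQ\|\le1,$$
and in the same way $\|M^{1/2}WM^{1/2}\|\le\|RW\|\le3$.

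These bounds give $y^\top MWy\ge a^2-as$ and $y^\top MWMy\le3a^2$. Hence
$$\begin{aligned}z^\top(I+3R)z&=y^\top Wy-\tfrac12y^\top MWy+\tfrac1{16}y^\top MWMy\\&\le y^\top(I+R)y-\Big[\big(s-\tfrac a4\big)^2+\big(\tfrac a2\big)^2\Big].\end{aligned}$$
They also give
$$\|M^{1/2}z\|\le s+\tfrac54a=\big(s-\tfrac a4\big)+3\cdot\tfrac a2 .$$
By the Cauchy–Schwarz inequality, $\frac1{10}z^\top Mz\le(s-\frac a4)^2+(\frac a2)^2$. Adding this to the bound on $z^\top(I+3R)z$ proves (C.1). ∎
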